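\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Two dichotomies for predictive distributions]{Two dichotomies for predictive distributions driven by sample means and variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $p$-dimensional random vectors whose $n$-th predictive distribution $\alpha_n$ is the law of $M_n+Q_n^{1/2}Z$. Here, $M_n$ and $Q_n$ are the sample mean and covariance matrix, and $Z$ is standardized and has a density $\phi$. We find the exact conditions for $\alpha_n$ to converge in total variation, and for the rate to be $n^{-1/2}$. If $E(\abs{Z}^2\log^+\abs{Z})<\infty$, then $\alpha_n$ converges in total variation a.s. to a random probability measure $\alpha$. Otherwise, the whole matrix $Q_n$ tends to $0$ a.s., even if only one coordinate of $Z$ is heavy-tailed. Next, if $E\abs{Z}^4<\infty$ and both $\phi(x)$ and $x\,\phi(x)$ have bounded variation, then $\sqrt n\,\norm{\alpha_n-\alpha}$ has an explicit limit law on $(0,\infty)$. In every other case, it diverges in probability. These results sharpen the two main theorems of Garelli, Leisen, Pratelli and Rigo, and answer a question of theirs.
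\end{abstract}

\maketitle

\section{Introduction}

\noindent The law of a sequence $X=(X_1,X_2,\ldots)$ of random vectors in $\mathbb{R}^p$ is determined by the law $\alpha_0$ of $X_1$ and by the {\em predictive distributions}
$$\alpha_n(\cdot)=P\bigl[X_{n+1}\in\cdot\mid X(n)\bigr],\qquad\text{where }X(n)=(X_1,\ldots,X_n).$$
By the Ionescu-Tulcea theorem, these can be prescribed at will. A simple prescription, proposed by Garelli, Leisen, Pratelli and Rigo \cite{GLPR}, is to fix a standardized random vector $Z$ and to match its first two moments to those of the data. Thus, given $X(n)$, the next observation is distributed as $M_n+Q_n^{1/2}Z$, where
$$M_n=\frac1n\sum_{i=1}^nX_i\quad\text{and}\quad Q_n=\frac1n\sum_{i=1}^n(X_i-M_n)(X_i-M_n)^t.$$
We call the law of $Z$ the {\em kernel}. In predictive resampling \cite{FHW}, the limit of $\alpha_n$ plays the role of the population. Hence, one wants to know which kernels give a non-degenerate limit, and how fast that limit is approached.

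\subsection{Convergence of predictive distributions}
Write $\norm{\mu-\nu}=\sup_A\abs{\mu(A)-\nu(A)}$ for total variation distance. The two main results of \cite{GLPR} are as follows. (Statement numbers and comments refer to the arXiv version.)

\begin{itemize}
\item If $Z$ has a density and $E\abs{Z}^u<\infty$ for some $u>2$, then $Q_n$ has a non-singular limit and $\norm{\alpha_n-\alpha}\to0$ a.s. for some random probability measure $\alpha$; see \cite[Theorem 4]{GLPR} and Remark \ref{start} below.
\item If $Z$ is Gaussian, then $d_n\norm{\alpha_n-\alpha}\overset{P}\longrightarrow0$ for all constants $d_n=o(\sqrt n)$; see \cite[Theorem 5]{GLPR}.
\end{itemize}
Which other kernels have rate $n^{-1/2}$ is left open in \cite[Section 4]{GLPR}.

\medskip

\noindent Later work goes in other directions. Fong and Yiu \cite{FY} prove a central limit theorem for the parameter of a plug-in predictive updated by natural gradient. Battiston and Cappello \cite{BC} show that the Gaussian scheme is almost conditionally identically distributed, and they develop limit theorems for that class. Liu, Yiu and Fong \cite{LYF} obtain total variation convergence for a covariate-dependent analogue of the Gaussian scheme. To our knowledge, no necessary and sufficient condition on the kernel is available, either for convergence or for the rate.

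\subsection{Our contribution}
We give both conditions, for every $p$.

\medskip

\noindent Theorem \ref{main} shows that $\alpha_n$ converges in total variation if and only if $E(\abs Z^2\log^+\abs Z)<\infty$, and that otherwise $Q_n\to0$ a.s. So, the limit of $Q_n$ has rank $p$ or rank $0$, and never an intermediate rank. The statement has the flavor of the Kesten--Stigum theorem for branching processes \cite{KS}.

\medskip

\noindent The moment threshold is obtained by combining the determinant recursion of \cite{GLPR} with a truncation argument going back to Marcinkiewicz and Zygmund \cite{MZ}. The determinant, however, only shows that the smallest eigenvalue vanishes. The main work is to prove that the largest one does too. The tool is an explicit measure on positive definite matrices which is expanded by every map $B\mapsto B^{1/2}AB^{1/2}$ (Lemma \ref{volume}). Random walks built from these maps are well studied when $A$ is orthogonally invariant, see e.g. \cite{ABO}, but no invariance is available here.

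\medskip

\noindent Theorem \ref{rate} characterizes the kernels with rate $n^{-1/2}$, finds the limit law of $\sqrt n\,\norm{\alpha_n-\alpha}$ for them, and shows that all other kernels are strictly slower.

\section{Results}\label{results}

\noindent The theorems are stated here and illustrated in Section \ref{examples}. Their proofs are in the Appendix.

\subsection{Preliminaries and notation}
Vectors are columns, $x^{(i)}$ and $B^{(i,j)}$ denote entries, and $\abs{\cdot}$ is the Euclidean (for matrices, Frobenius) norm. Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, with its Lebesgue measure and the usual order $\le$ of quadratic forms. Let $\mathcal M\subset\mathcal S$ be the positive definite cone. By $B^{1/2}$ we always mean the symmetric non-negative definite square root.

\medskip

\noindent Throughout, all we ask of $Z$ is
$$E(Z)=0,\qquad E(ZZ^t)=I,\qquad Z\text{ has a Lebesgue density }\phi.$$
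The law of $a+B^{1/2}Z$ is denoted by $\mathcal L(a,B)$. We assume that, for some integer $s$,
\begin{equation}\label{model}
Q_s\in\mathcal M\ \text{ a.s.}\qquad\text{and}\qquad\alpha_n=\mathcal L(M_n,Q_n)\ \text{ for all }n\ge s.
\end{equation}
The law of $X(s)$ is otherwise unrestricted. For instance, $X(s)$ may be a fixed dataset.

\begin{remark}\label{start}
In \cite{GLPR}, the rule $\alpha_n=\mathcal L(M_n,Q_n)$ starts at $n=2$. For $p=1$, this is a case of \eqref{model}. For $p>1$, an adjustment is needed: $Q_2$ has rank one and $X_{n+1}-M_n$ lies in the range of $Q_n$, so that all the $Q_n$ would have rank one. It is enough to take $\alpha_n=\mathcal L(M_n,I)$ for $1\le n\le p$ and $s=p+1$. We read the results of \cite{GLPR} with such a non-singular start.
\end{remark}

\subsection{Convergence or total collapse}
The relevant condition is
\begin{equation}\label{llogl}
E\bigl(\abs Z^2\log^+\abs Z\bigr)<\infty.
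\end{equation}
By Fubini's theorem, \eqref{llogl} is equivalent to boundedness of the non-decreasing sequence
$$\tau_n=\sum_{j=1}^n\frac1j\,E\bigl(\abs Z^2\,1_{\{\abs Z^2>j\}}\bigr).$$

\begin{theorem}\label{main}
Under \eqref{model}, the limits $M=\lim_nM_n$ and $Q=\lim_nQ_n$ exist a.s., and $e^{\tau_n}\det(Q_n)$ converges a.s. to a limit in $(0,\infty)$. Let $\alpha=\mathcal L(M,Q)$.
\begin{itemize}
\item[(a)] If \eqref{llogl} holds, then $Q\in\mathcal M$ a.s., the law of $Q$ has a density on $\mathcal S$, and
$$\norm{\alpha_n-\alpha}\overset{a.s.}\longrightarrow0.$$
\item[(b)] If \eqref{llogl} fails, then $Q=0$ a.s. In fact, with probability one,
$$\tr(Q_n)\le\exp\bigl(-\tau_n^{\gamma}\bigr)\quad\text{for all large }n,\qquad\text{where }\gamma=(2p+5)^{-p}.$$
Consequently, a.s., $\alpha_n$ converges weakly to $\alpha=\delta_M$ and has no limit in total variation.
\end{itemize}
\end{theorem}

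\subsection{The rate of convergence}
An integrable function on $\mathbb R^p$ has {\em bounded variation} if its first order distributional derivatives are finite signed measures; see \cite[Chapter 3]{AFP}. The condition for rate $n^{-1/2}$ turns out to be
\begin{equation}\label{regular}
E\abs Z^4<\infty\quad\text{and}\quad\phi(x),\ x^{(1)}\phi(x),\ldots,\ x^{(p)}\phi(x)\ \text{ have bounded variation.}
\end{equation}
For $\phi\in C^1$, the second requirement means $\int(1+\abs x)\,\abs{\nabla\phi(x)}\,dx<\infty$.

\medskip

\noindent The limit law involves three objects. First, let $\mathcal C$ be the set of smooth, compactly supported $f:\mathbb R^p\to[-1,1]$. For $(a,B)\in\Xi:=\mathbb R^p\times\mathbb R^{p\times p}$, set
$$V(a,B)=\frac12\,\sup_{f\in\mathcal C}E\bigl\{(a+BZ)^t\,\nabla f(Z)\bigr\}\in[0,\infty].$$
If $\phi\in C^1$, then $V(a,B)=\frac12\int\abs{\operatorname{div}\{(a+Bx)\phi(x)\}}\,dx$.

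Second, for $S\in\mathcal M$ and $\Gamma\in\mathcal S$, let $\Psi(S,\Gamma)$ be the unique matrix $B$ such that
$$B+B^t=\Gamma\quad\text{and}\quad SB\in\mathcal S.$$
In an orthonormal basis where $S$ is diagonal with entries $\lambda_i$, this matrix is given by $B^{(i,j)}=\lambda_j\,\Gamma^{(i,j)}/(\lambda_i+\lambda_j)$. The map $\Psi$ is continuous, is linear in $\Gamma$, and satisfies $\abs{\Psi(S,\Gamma)}\le\abs\Gamma$.

Third, when $E\abs Z^4<\infty$, let $(G,\Gamma)$ be a centered Gaussian element of $\mathbb R^p\times\mathcal S$, independent of $Q$, with the same covariance as $(Z,\,ZZ^t-I)$.

\begin{theorem}\label{rate}
Assume \eqref{model} and let $\alpha$ and $Q$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(a)] If \eqref{regular} holds, then
$$\sqrt n\,\norm{\alpha_n-\alpha}\overset{dist}\longrightarrow V\bigl(G,\,\Psi(Q^{1/2},\Gamma)\bigr),$$
and the limit lies in $(0,\infty)$ a.s.
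\item[(b)] If \eqref{regular} fails, then $\sqrt n\,\norm{\alpha_n-\alpha}\overset{P}\longrightarrow\infty$.
\end{itemize}
\end{theorem}

\noindent The conclusion of \cite[Theorem 5]{GLPR} amounts to tightness of $\sqrt n\,\norm{\alpha_n-\alpha}$. By Theorem \ref{rate}, it is true for a given kernel if and only if \eqref{regular} holds.

\section{Illustrations}\label{examples}

\begin{example}[One heavy coordinate]\label{heavy}
Let $Z$ have independent coordinates. Suppose the first $p-1$ are standard normal, while the density of the last is proportional to $\abs x^{-3}(\log\abs x)^{-\beta}$ for large $\abs x$, where $\beta>1$. Then $E\abs Z^u=\infty$ for all $u>2$. If $\beta>2$, the predictives still converge in total variation a.s. If $\beta\le2$, the sample variance of {\em every} coordinate tends to $0$ a.s. Expectations give no warning of this, because for every kernel
$$E\bigl[Q_n\mid X(s)\bigr]=Q_s\prod_{j=s+1}^n(1-j^{-2})\longrightarrow\frac s{s+1}\,Q_s.$$
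\end{example}

\begin{example}[Partial collapse in nearby models]
Take $p=2$ and $\beta\le2$ in Example \ref{heavy}, but replace $Q_n^{1/2}$ by the lower triangular Cholesky factor. The first coordinate then follows the univariate Gaussian scheme, while the recursion for $\det(Q_n)$ is unchanged. Hence, $Q$ has rank one.

The same happens with the symmetric root if the kernel may be singular. Multiply one coordinate of the previous $Z$, chosen by a fair coin, by $\sqrt2$ and the other by $0$. If $Q_s$ is diagonal, so is $Q_n$, and each diagonal entry follows a univariate recursion. Step 2 in the proof of Theorem \ref{main}, which uses no density, yields $Q^{(1,1)}>0=Q^{(2,2)}$ a.s. Thus, Theorem \ref{main}(b) depends both on the choice of the root and on the existence of $\phi$.
\end{example}

\begin{example}[Rates for common kernels]
All laws here are standardized. A multivariate Student kernel has rate $n^{-1/2}$ exactly when it has more than $4$ degrees of freedom. A Gamma kernel has this rate exactly when its shape parameter is at least $1$. The uniform law on a convex body always has it, despite the jump of its density. For the Gaussian kernel, the limit law does not involve $Q$:
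$$\sqrt n\,\norm{\alpha_n-\alpha}\overset{dist}\longrightarrow\frac12\int\Bigl\lvert x^tG+\frac{x^t\Gamma x-\tr(\Gamma)}2\Bigr\rvert\,\phi(x)\,dx.$$
\end{example}

\section{Discussion}

\noindent Theorems \ref{main} and \ref{rate} split the kernels into three classes. Under \eqref{regular}, the distance $\norm{\alpha_n-\alpha}$ has exact order $n^{-1/2}$ in probability. If \eqref{llogl} holds but \eqref{regular} does not, it tends to $0$ more slowly. If \eqref{llogl} fails, it equals $1$ for all $n\ge s$, and predictive resampling produces a one-point population. The class does not depend on the initial data.

\medskip

\noindent Two quantitative points are not settled here. We do not determine the order of $\norm{\alpha_n-\alpha}$ in the middle class. Nor is the exponent $\gamma$ meant to be optimal; for $p=1$, the determinant statement already gives the exact order $e^{-\tau_n}$ of $Q_n$.

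\bigskip

\begin{center}\textbf{APPENDIX}\end{center}

\medskip

\noindent The proofs rest on two lemmas and a remark. For $B\in\mathcal M$, let $q_1(B)\ge\ldots\ge q_p(B)$ be the eigenvalues of $B$, and let $u_1(B),\ldots,u_p(B)$ be corresponding orthonormal eigenvectors, chosen measurably. Define
$$J(B)=\prod_{i\le j}\bigl\{q_i(B)+q_j(B)\bigr\}\qquad\text{and}\qquad m(dB)=\frac{dB}{J(B^{1/2})^2}.$$
The measure $m$ on $\mathcal M$ is locally finite and equivalent to Lebesgue measure.

\begin{lemma}\label{volume}
\leavevmode
\begin{itemize}
\item[(i)] Let $A\in\mathcal M$ and $F_A(B)=B^{1/2}AB^{1/2}$. Then $m\bigl(F_A^{-1}(\mathcal E)\bigr)\le m(\mathcal E)$ for each Borel set $\mathcal E\subset\mathcal M$.
\item[(ii)] If $p\ge2$, there is a constant $C_p$ such that, for all $L,\epsilon>0$ and all unit vectors $w$,
$$m\Bigl\{B:\ \max_i\abs{\log q_i(B)}\le L,\ \ \abs{w^tu_1(B)}\le\epsilon\Bigr\}\le C_p\,L^p\,\epsilon.$$
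\end{itemize}
\end{lemma}

\begin{proof}
(i) Squaring is a diffeomorphism of $\mathcal M$. Its differential at $S$ is $\Sigma\mapsto S\Sigma+\Sigma S$, which has determinant $J(S)$ on $\mathcal S$. Now, $F_A$ is the composition
$$B\ \mapsto\ S=B^{1/2}\ \mapsto\ T=A^{1/2}SA^{1/2}\ \mapsto\ T^2\ \mapsto\ A^{-1/2}T^2A^{-1/2}=SAS.$$
The second and fourth maps are linear and inverse to each other. Therefore, $F_A$ is a diffeomorphism of $\mathcal M$ with Jacobian $J(T)/J(S)$, and
$$m(\mathcal E)=\int_{F_A^{-1}(\mathcal E)}\frac{J(S)\,J(T)}{J\bigl((SAS)^{1/2}\bigr)^2}\ m(dB).$$
It remains to show that the integrand is at least $1$.

We use Horn's inequality \cite{Horn}: for $S,Y\in\mathcal M$ and $k\le p$,
$$\prod_{i\le k}q_i\bigl(S^{1/2}YS^{1/2}\bigr)\le\prod_{i\le k}q_i(S)\,q_i(Y),\qquad\text{with equality for }k=p.$$
Take $Y=S^{1/2}AS^{1/2}$, which has the same eigenvalues as $T$. Let $x$, $y$, $z$ be the decreasingly ordered vectors of log-eigenvalues of $S$, $T$, $(SAS)^{1/2}$. Horn's inequality says that $z$ is majorized by $(x+y)/2$. Equivalently, $z$ is a convex combination of coordinate permutations of $(x+y)/2$; see \cite[Chapter II]{Bhatia}. The function
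$$g(v)=\sum_{i\le j}\log\bigl(e^{v^{(i)}}+e^{v^{(j)}}\bigr)$$
is convex and permutation invariant. Hence,
$$2\,g(z)\le2\,g\Bigl(\frac{x+y}2\Bigr)\le g(x)+g(y).$$
Taking exponentials gives $J\bigl((SAS)^{1/2}\bigr)^2\le J(S)\,J(T)$.

\medskip

(ii) Write $B=O\,\mathrm{diag}(q)\,O^t$ with $q_1>\ldots>q_p$. By Weyl's integration formula, $dB$ is a constant multiple of $\prod_{i<j}(q_i-q_j)\,dq\,dO$, where $dO$ is Haar measure on the orthogonal group. Also,
$$J(B^{1/2})^2=4^p\prod_iq_i\,\prod_{i<j}\bigl(\sqrt{q_i}+\sqrt{q_j}\bigr)^2\ge\prod_iq_i\,\prod_{i<j}(q_i-q_j).$$
So, $m$ is bounded by a multiple of $\prod_i(dq_i/q_i)\,dO$. The integral over $q$ is at most $(2L)^p$. Under $dO$, the first column $u$ of $O$ is uniform on the sphere, and the band $\{\abs{w^tu}\le\epsilon\}$ has measure $O(\epsilon)$.
\end{proof}

\noindent For $\xi=(a,B)\in\Xi$, let $D(\xi)$ be the total variation distance between the laws of $Z$ and $Z+a+BZ$, that is,
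$$D(\xi)=\frac12\,\sup_{f\in\mathcal C}E\bigl\{f(Z+a+BZ)-f(Z)\bigr\}.$$
The next lemma adapts to affine maps the classical description of bounded variation through $L^1$-norms of difference quotients.

\begin{lemma}\label{affine}
\leavevmode
\begin{itemize}
\item[(i)] $D(\xi)\to0$ as $\xi\to0$.
\item[(ii)] The set $\{V<\infty\}$ is a linear subspace of $\Xi$. It equals $\Xi$ if and only if $\phi$ and all the $x^{(j)}\phi$ have bounded variation.
\item[(iii)] If $\xi_n\to\xi$ and $0<\epsilon_n\to0$, then $\liminf_nD(\epsilon_n\xi_n)/\epsilon_n\ge V(\xi)$. If $V$ is finite on $\Xi$, then $D(\epsilon_n\xi_n)/\epsilon_n\to V(\xi)$.
\item[(iv)] If $V(a,B)=0$, then $a=0$ and $B+B^t=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For small $\xi$, the density of $Z+a+BZ$ is the image of $\phi$ under the $L^1$-isometry $g\mapsto\abs{\det(I+B)}^{-1}g\bigl((I+B)^{-1}(\cdot-a)\bigr)$. As $\xi\to0$, the image of $g$ tends to $g$ in $L^1$ if $g$ is continuous with compact support. Such $g$ are dense in $L^1$.

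(ii) $V$ is subadditive and absolutely homogeneous, which gives the first claim. On the canonical basis of $\Xi$, the values of $2V$ are $\sup_{f\in\mathcal C}\int\phi\,\partial_if\,dx$ and $\sup_{f\in\mathcal C}\int x^{(j)}\phi\,\partial_if\,dx$. The second claim then follows from the Riesz representation theorem.

(iii) Write $\xi_n=(a_n,B_n)$ and $\xi=(a,B)$. For $f\in\mathcal C$, dominated convergence gives
$$\epsilon_n^{-1}E\bigl\{f\bigl(Z+\epsilon_n(a_n+B_nZ)\bigr)-f(Z)\bigr\}\longrightarrow E\bigl\{(a+BZ)^t\,\nabla f(Z)\bigr\}.$$
This proves the lower bound. For the upper bound, take any $\eta=(c,K)\in\Xi$ with $\abs K<1/2$. For $f\in\mathcal C$ and $\theta\in[0,1]$, the function $f_\theta(x)=f\bigl(x+\theta(c+Kx)\bigr)$ belongs to $\mathcal C$, and
$$\frac d{d\theta}\,Ef_\theta(Z)=E\Bigl\{\bigl[(I+\theta K)^{-1}(c+KZ)\bigr]^t\,\nabla f_\theta(Z)\Bigr\}.$$
It follows that
$$D(\eta)\le\int_0^1V\bigl((I+\theta K)^{-1}c,\,(I+\theta K)^{-1}K\bigr)\,d\theta.$$
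A finite seminorm on $\Xi$ is Lipschitz. Thus, if $V$ is finite, $D(\eta)\le V(\eta)+O(\abs\eta^2)$. Now let $\eta=\epsilon_n\xi_n$.

(iv) If $V(a,B)=0$, then $E\{(a+BZ)^t\nabla f(Z)\}=0$ for every smooth $f$ with compact support. Take $f(x)=g(x)\chi(x/R)$, where $g$ is a polynomial of degree at most $2$ and $\chi\in\mathcal C$ equals $1$ near $0$. Since $\abs{\nabla f(x)}=O(1+\abs x)$ uniformly in $R\ge1$, we may let $R\to\infty$ and replace $f$ by $g$. The choices $g=x^{(i)}$ and $g=x^{(i)}x^{(j)}$ yield $a^{(i)}=0$ and $B^{(i,j)}+B^{(j,i)}=0$.
\end{proof}

\begin{remark}
We use the representation of \cite{GLPR}. Let $\mathcal F_n=\sigma[X(n)]$ and $S_n=Q_n^{1/2}$. The identity
\begin{equation}\label{rankone}
n\,Q_n=(n-1)\,Q_{n-1}+\frac{n-1}n\,(X_n-M_{n-1})(X_n-M_{n-1})^t
\end{equation}
shows that $Q_n\in\mathcal M$ for all $n\ge s$. By \eqref{model}, for $n>s$, the vector $Z_n=S_{n-1}^{-1}(X_n-M_{n-1})$ is independent of $\mathcal F_{n-1}$ and distributed as $Z$. Moreover,
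\begin{equation}\label{recursion}
M_n=M_{n-1}+\frac{S_{n-1}Z_n}n,\qquad Q_n=F_{A_n}(Q_{n-1}),\qquad A_n=\Bigl(1-\frac1n\Bigr)\Bigl(I+\frac{Z_nZ_n^t}n\Bigr).
\end{equation}
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Each assertion says that certain events have probability $0$. By conditioning, we may therefore assume that $X(s)$ is constant. There are six steps.

\medskip

\noindent\textbf{Step 1: $M_n$ and $Q_n$ converge a.s.}

\medskip

\noindent This is essentially as in \cite{GLPR}. By \eqref{recursion},
\begin{equation}\label{super}
E(Q_n\mid\mathcal F_{n-1})=(1-n^{-2})\,Q_{n-1}.
\end{equation}
So, $v^tQ_nv$ is a non-negative supermartingale for each $v\in\mathbb R^p$, and $Q_n$ converges a.s. by polarization. Also, $M_n$ is a martingale with $E\abs{M_n-M_{n-1}}^2\le\tr(Q_s)/n^2$, so that it converges a.s. Since $M_n+S_nz\to M+Q^{1/2}z$ for all $z$, we get $\alpha_n\to\alpha$ weakly a.s.

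\medskip

\noindent\textbf{Step 2: Products of eigenvalues.}

\medskip

\noindent For $B\in\mathcal M$ and $1\le k\le p$, with $\mathcal I$ ranging over the $k$-element subsets of $\{1,\ldots,p\}$, define
$$e_k(B)=\sum_{\mathcal I}\prod_{i\in\mathcal I}q_i(B),\qquad\Pi_k(B)=\sum_{\mathcal I}\frac{\prod_{i\in\mathcal I}q_i(B)}{e_k(B)}\,\sum_{i\in\mathcal I}u_i(B)u_i(B)^t.$$
Thus, $e_1=\tr$, $e_p=\det$, and $\Pi_k(B)$ is a convex combination of at most $2^p$ orthogonal projections of rank $k$. The largest weight is that of $R_k(B)=\sum_{i\le k}u_i(B)u_i(B)^t$. Hence,
\begin{equation}\label{weights}
2^{-p}R_k\le\Pi_k\le I,\qquad\tr(\Pi_k)=k,\qquad q_1\cdots q_k\le e_k\le2^p\,q_1\cdots q_k.
\end{equation}
Recall that $e_k$ is the sum of the principal minors of order $k$. In the eigenbasis of $B$, the minor of $B^{1/2}(I+vv^t)B^{1/2}$ indexed by $\mathcal I$ equals $\bigl(\prod_{i\in\mathcal I}q_i\bigr)\bigl(1+\sum_{i\in\mathcal I}(u_i^tv)^2\bigr)$. Therefore,
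\begin{equation}\label{ek}
e_k(Q_n)=e_k(Q_{n-1})\,\Bigl(1-\frac1n\Bigr)^k\Bigl(1+\frac{Z_n^t\,\Pi_k(Q_{n-1})\,Z_n}n\Bigr).
\end{equation}
Set
$$H_j=E\bigl(ZZ^t\,1_{\{\abs Z^2>j\}}\bigr)\qquad\text{and}\qquad\Lambda_k(n)=\sum_{j=s+1}^n\frac{\tr\bigl(\Pi_k(Q_{j-1})\,H_j\bigr)}j.$$
Each $\Lambda_k$ is non-negative and non-decreasing, and $\Lambda_p(n)=\tau_n-\tau_s$. We claim that
\begin{equation}\label{logek}
\log e_k(Q_n)+\Lambda_k(n)\quad\text{converges a.s. to a finite limit.}
\end{equation}

Let $Y_n=Z_n^t\,\Pi_k(Q_{n-1})\,Z_n\,1_{\{\abs{Z_n}^2\le n\}}$. Then $E(Y_n\mid\mathcal F_{n-1})=k-\tr(\Pi_k(Q_{n-1})H_n)$. Since $\sum_{n\ge x}n^{-2}\le2/x$ for $x>0$,
\begin{equation}\label{squares}
\sum_n\frac{E(Y_n^2)}{n^2}\le E\Bigl\{\abs Z^4\sum_{n\ge\abs Z^2}n^{-2}\Bigr\}\le2p.
\end{equation}
By the Borel--Cantelli lemma, a.s., $\abs{Z_n}^2\le n$ for all large $n$. For these $n$, by \eqref{ek}, the $n$-th increment of the sequence in \eqref{logek} is
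$$\frac{Y_n-E(Y_n\mid\mathcal F_{n-1})}n+O\Bigl(\frac{1+Y_n^2}{n^2}\Bigr).$$
By \eqref{squares}, the first terms are the increments of an $L^2$-bounded martingale and the second ones are a.s. absolutely summable. This proves \eqref{logek}. The case $k=p$ is the assertion on $e^{\tau_n}\det(Q_n)$.

\medskip

\noindent\textbf{Step 3: A bound on the law of $Q_n$, uniform in $n$.}

\medskip

\noindent By \eqref{rankone}, $(s+p)\,Q_{s+p}=s\,Q_s+WW^t$, where $W$ is the $p\times p$ matrix with columns $\sqrt{1-1/j}\ S_{j-1}Z_j$ for $s<j\le s+p$. Each column has a conditional density given the previous ones, so $W$ has a density. Hence, the law of $WW^t$ is absolutely continuous with respect to the Wishart law with $p$ degrees of freedom, which has a density on $\mathcal S$. It follows that $Q_{s+p}$ has a density $h$ with respect to $m$.

Let $\Omega_c=\{h(Q_{s+p})\le c\}$, so that $P(\Omega_c)\to1$ as $c\to\infty$. Then,
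\begin{equation}\label{spread}
P\bigl(\Omega_c\cap\{Q_n\in\mathcal E\}\bigr)\le c\,m(\mathcal E)\qquad\text{for all }n\ge s+p\text{ and Borel }\mathcal E\subset\mathcal M.
\end{equation}
This is clear for $n=s+p$. It passes from $n$ to $n+1$ by conditioning on $A_{n+1}$, which is independent of $\mathcal F_n$, and applying Lemma \ref{volume}(i).

\medskip

\noindent\textbf{Step 4: Proof of (a).}

\medskip

\noindent Under \eqref{llogl}, $\tau_n$ is bounded, so $\det(Q)>0$ a.s. by Step 2. By Fatou's lemma, \eqref{spread} holds with $Q$ in place of $Q_n$ when $\mathcal E$ is open. By outer regularity of $m$, it then holds for all Borel $\mathcal E$. Thus, $Q$ has a density. Next, define
\begin{equation}\label{xi}
S=Q^{1/2},\qquad\xi_n=(a_n,B_n)=\bigl(S_n^{-1}(M-M_n),\ S_n^{-1}S-I\bigr).
\end{equation}
The bijection $x\mapsto S_n^{-1}(x-M_n)$ carries $\alpha_n$ to the law of $Z$ and $\alpha$ to the law of $Z+a_n+B_nZ$ (with $\xi_n$ held fixed). Hence,
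\begin{equation}\label{tvD}
\norm{\alpha_n-\alpha}=D(\xi_n).
\end{equation}
Since $\xi_n\to0$ a.s., Lemma \ref{affine}(i) completes the proof of (a).

\medskip

\noindent\textbf{Step 5: The top eigenvector cannot avoid the heavy directions.}

\medskip

\noindent From now on, \eqref{llogl} fails, so that $\tau_n\to\infty$. For $p=1$, the bound in (b) follows from Step 2. Let $p\ge2$ and $b=2p+5$. For large integers $r$, define the non-random quantities
$$n(r)=\min\{n:\tau_n\ge r\}\qquad\text{and}\qquad K_r=\sum_{n(r)<j\le n(r^b)}\frac{H_j}j.$$
Since $\tau_n-\tau_{n-1}\to0$, we have $r\le\tau_{n(r)}\le r+1$, and so $r^b/2\le\tr(K_r)\le r^b$. Let $w_r$ be a unit eigenvector for the largest eigenvalue of $K_r$. Then,
\begin{equation}\label{K}
K_r\ge\frac{r^b}{2p}\,w_rw_r^t.
\end{equation}
We claim that, a.s., for all large $r$,
\begin{gather}
\abs{w_r^t\,u_1(Q_{n(r)})}>r^{-p-2},\label{angle}\\
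Q_j\le r^2\,Q_{n(r)}\quad\text{for every }j\ge n(r).\label{trap}
\end{gather}

Let $\mathcal E_r$ be the set in Lemma \ref{volume}(ii) with $L=2r$, $\epsilon=r^{-p-2}$ and $w=w_r$. Then $m(\mathcal E_r)=O(r^{-2})$. By \eqref{spread} and the Borel--Cantelli lemma, applied on each $\Omega_c$, a.s. $Q_{n(r)}\notin\mathcal E_r$ for large $r$. On the other hand, a.s., $q_1(Q_n)$ is bounded and $\log\det(Q_{n(r)})=-r+O(1)$. Hence, $\max_i\abs{\log q_i(Q_{n(r)})}\le2r$ for large $r$, and \eqref{angle} follows.

By \eqref{super}, the sequence $\tr\bigl(Q_{n(r)}^{-1}Q_j\bigr)$, $j\ge n(r)$, is a non-negative supermartingale starting from $p$. The probability that it ever exceeds $r^2$ is at most $p/r^2$. A second use of the Borel--Cantelli lemma gives \eqref{trap}.

\medskip

\noindent\textbf{Step 6: The collapse spreads to all eigenvalues.}

\medskip

\noindent Fix a sample path on which \eqref{logek} holds for all $k$ and \eqref{angle}--\eqref{trap} hold for large $r$. Below, $C$ denotes positive constants which may depend on the path. By \eqref{weights} and \eqref{logek}, with $\Lambda_0=0$,
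\begin{equation}\label{eigen}
\log q_k(Q_j)=\Lambda_{k-1}(j)-\Lambda_k(j)+O(1)\qquad\text{for }1\le k\le p\text{ and }j\ge s.
\end{equation}

Fix $1\le k<p$ and a large $r$. Write $n=n(r)$, $N=n(r^b)$, $u=u_1(Q_n)$ and $\pi_j=R_k(Q_j)$. For $n\le j\le N$, by \eqref{trap},
$$q_k(Q_j)\,\pi_j\le Q_j\le r^2Q_n.$$
Since $uu^t\le\pi_n$, and since $\pi_j$ and $\pi_n$ have the same trace,
\begin{align*}
\abs{u-\pi_ju}^2&\le\tr\bigl((I-\pi_j)\,\pi_n\bigr)=\tr\bigl((I-\pi_n)\,\pi_j\bigr)\\
&\le\frac{p\,r^2\,q_{k+1}(Q_n)}{q_k(Q_j)}\le C\,r^2\exp\bigl\{2\Lambda_k(N)-\Lambda_{k+1}(n)\bigr\}=:\delta.
\end{align*}
The last inequality uses \eqref{eigen}, $\Lambda_{k-1}\ge0$ and the monotonicity of $\Lambda_k$. Splitting $u$ as $\pi_ju+(u-\pi_ju)$, we obtain
$$u^tHu\le2\tr(\pi_jH)+2\,\delta\tr(H)\qquad\text{for every }H\ge0.$$
Take $H=H_{j+1}/(j+1)$ and sum over $n\le j<N$. Using \eqref{K} and \eqref{angle} on the left and \eqref{weights} on the right,
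$$\frac r{2p}\le u^tK_ru\le2^{p+1}\Lambda_k(N)+C\,r^{b+2}\exp\bigl\{2\Lambda_k(N)-\Lambda_{k+1}(n)\bigr\}.$$
One of the two terms on the right is at least $r/(4p)$. Thus, for all large $r$,
\begin{equation}\label{induct}
\Lambda_k\bigl(n(r^b)\bigr)\ge\min\Bigl\{\frac r{2^{p+3}\,p},\ \ \frac12\,\Lambda_{k+1}\bigl(n(r)\bigr)-C\log r\Bigr\}.
\end{equation}

Let $\gamma_k=b^{k-p}$. We show by backward induction on $k$ that
\begin{equation}\label{growth}
\liminf_j\ \tau_j^{-\gamma_k}\,\Lambda_k(j)>0.
\end{equation}
This holds for $k=p$, as $\Lambda_p(j)=\tau_j-\tau_s$. Suppose it holds for $k+1$. Since $0<\gamma_{k+1}\le1$, inequality \eqref{induct} gives $\Lambda_k(n(r^b))\ge r^{\gamma_{k+1}}/C$ for large $r$. Given a large $j$, take $r=\lfloor\tau_j^{1/b}\rfloor$. Then $n(r^b)\le j$, so that $\Lambda_k(j)\ge r^{\gamma_{k+1}}/C$. This is \eqref{growth} for $k$.

For $k=1$, \eqref{logek} and \eqref{growth} yield $\tr(Q_j)\le C\exp(-\tau_j^{\gamma_1}/C)$ for large $j$. Since $\gamma<\gamma_1$, the bound in (b) follows, and so $Q=0$. Finally, a total variation limit of $\alpha_n$ would coincide with the weak limit $\delta_M$. But $\alpha_n$ has a density, so $\norm{\alpha_n-\delta_M}=1$ for all $n\ge s$.
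\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
If \eqref{llogl} fails, then $\norm{\alpha_n-\alpha}=1$ for $n\ge s$ and (b) is obvious. So, assume \eqref{llogl}. We use \eqref{xi} and \eqref{tvD}. Note that $\xi_n\to0$ a.s. and that $S_nB_n=S-S_n$ is symmetric.

\medskip

\noindent\textbf{Step 1: If $E\abs Z^4<\infty$, then $\sqrt n\,\xi_n\overset{dist}\longrightarrow\xi^*:=\bigl(G,\Psi(S,\Gamma)\bigr)$.}

\medskip

\noindent This is a central limit theorem for tail sums, of the same kind as \cite[Theorem 1]{FY}. We prove it directly. Let
$$N_j=Z_jZ_j^t-I,\qquad U_n=\sum_{j>n}\frac{Z_j}j,\qquad W_n=\sum_{j>n}\frac{N_j}j.$$
The weights $\sqrt n/j$, $j>n$, tend to $0$ uniformly and their squares have sum tending to $1$. By Lindeberg's theorem, $\sqrt n\,(U_n,W_n)\overset{dist}\longrightarrow(G,\Gamma)$. Since $(U_n,W_n)$ is independent of $S_n$ and $S_n\to S$ a.s.,
\begin{equation}\label{clt}
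\bigl(S_n,\sqrt n\,U_n,\sqrt n\,W_n\bigr)\overset{dist}\longrightarrow(S,G,\Gamma).
\end{equation}
From \eqref{recursion} and $A_j-I=N_j/j-Z_jZ_j^t/j^2$, we get
\begin{gather*}
M-M_n-S_nU_n=\sum_{j>n}\frac{(S_{j-1}-S_n)Z_j}j,\\
Q-Q_n-S_nW_nS_n=\sum_{j>n}\frac{S_{j-1}N_jS_{j-1}-S_nN_jS_n}j-\sum_{j>n}\frac{S_{j-1}Z_jZ_j^tS_{j-1}}{j^2}.
\end{gather*}
The last series is $O_P(1/n)$, because $\sup_j\abs{S_j}<\infty$ a.s. and $E\sum_{j>n}\abs{Z_j}^2/j^2\le p/n$.

In the other two series, given $\mathcal F_{j-1}$, the $j$-th numerator has mean $0$ and second moment at most $C\eta_{n,j}^2$. Here, $C$ depends only on the kernel and
$$\eta_{n,j}=\abs{S_{j-1}-S_n}\,\bigl(1+\abs{S_{j-1}}+\abs{S_n}\bigr).$$
Fix $\epsilon>0$ and multiply the $j$-th term by $1_{\{\eta_{n,j}\le\epsilon\}}$. The modified series have orthogonal terms, hence second moment at most $C\epsilon^2/n$. They agree with the original ones with probability tending to $1$, since $\sup_{j>n}\eta_{n,j}\to0$ a.s. As $\epsilon$ is arbitrary, both series are $o_P(n^{-1/2})$. Therefore,
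\begin{equation}\label{linear}
a_n=U_n+o_P(n^{-1/2}),\qquad\Gamma_n:=S_n^{-1}(Q-Q_n)S_n^{-1}=W_n+o_P(n^{-1/2}).
\end{equation}

Now, $\Gamma_n=B_n+B_n^t+B_nB_n^t$ and $S_nB_n\in\mathcal S$. Thus, $B_n=\Psi(S_n,\Gamma_n-B_nB_n^t)$, and
$$\abs{B_n-\Psi(S_n,\Gamma_n)}\le\abs{B_n}^2.$$
Since $B_n\to0$ a.s., this implies $\abs{B_n}\le2\abs{\Gamma_n}$ eventually, and hence $B_n=\Psi(S_n,\Gamma_n)+O_P(1/n)$. The claim follows from \eqref{clt}, \eqref{linear} and the continuity of $\Psi$.

\medskip

\noindent\textbf{Step 2: Proof of (a).}

\medskip

\noindent By Lemma \ref{affine}(ii), $V$ is finite on $\Xi$. Take a Skorohod representation of the convergence in Step 1 and apply Lemma \ref{affine}(iii) with $\epsilon_n=n^{-1/2}$. This gives $\sqrt n\,D(\xi_n)\overset{dist}\longrightarrow V(\xi^*)$. Since $G\ne0$ a.s., Lemma \ref{affine}(iv) shows that $V(\xi^*)>0$ a.s.

\medskip

\noindent\textbf{Step 3: Proof of (b) when $E\abs Z^4<\infty$.}

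\medskip

\noindent By the same Skorohod representation and the lower bound in Lemma \ref{affine}(iii), it is enough to prove $V(\xi^*)=\infty$ a.s. Here, $\{V<\infty\}$ is a proper subspace of $\Xi$. Choose $(\ell,L)\in\Xi\setminus\{0\}$ such that $\ell^ta+\tr(LB)=0$ whenever $V(a,B)<\infty$. We shall show that
\begin{equation}\label{functional}
\ell^tG+\tr\bigl(L\,\Psi(S,\Gamma)\bigr)\ne0\quad\text{a.s.}
\end{equation}

A non-constant polynomial in $Z$ is not a.s. constant, since $Z$ has a density. Thus, $(G,\Gamma)$ is a non-degenerate Gaussian element of $\mathbb R^p\times\mathcal S$. Given $S$, the left side of \eqref{functional} is a linear functional of $(G,\Gamma)$. It suffices to check that this functional is non-zero for almost every value of $S$.

This is clear if $\ell\ne0$, so let $L\ne0$. The range of $\Psi(S,\cdot)$ is $\{S^{-1}\Sigma:\Sigma\in\mathcal S\}$. Hence, the functional can be zero only if $LS^{-1}$ is skew-symmetric, that is, only if $SL+L^tS=0$. The linear map $\Sigma\mapsto\Sigma L+L^t\Sigma$ on $\mathcal S$ does not vanish at $\Sigma=vv^t$ when $L^tv\ne0$. So, its null space has Lebesgue measure $0$. By Theorem \ref{main}(a), $S=Q^{1/2}$ has a density, and \eqref{functional} follows.

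\medskip

\noindent\textbf{Step 4: Proof of (b) when $E\abs Z^4=\infty$.}

\medskip

\noindent We first show that
\begin{equation}\label{lower}
\abs{\xi_n}=O\bigl(D(\xi_n)\bigr)\quad\text{a.s.}
\end{equation}
Fix a path on which $\xi_n\to0$ and $S_n\to S\in\mathcal M$. If \eqref{lower} fails, then along a subsequence $D(\xi_n)/\abs{\xi_n}\to0$ and $\xi_n/\abs{\xi_n}\to(a,B)\ne0$. By Lemma \ref{affine}(iii)--(iv), $a=0$ and $B+B^t=0$. Also, $SB\in\mathcal S$ because $S_nB_n\in\mathcal S$. Hence, $B=\Psi(S,0)=0$, a contradiction.

Next, define
$$T_n=2\sqrt n\,\log\det(I+B_n)=\sqrt n\,\log\frac{\det(Q)}{\det(Q_n)}=\sqrt n\,\sum_{j>n}\log\det(A_j).$$
By \eqref{lower}, $\abs{T_n}=O\bigl(\sqrt n\,\abs{B_n}\bigr)=O\bigl(\sqrt n\,D(\xi_n)\bigr)$ a.s. So, it remains to prove $\abs{T_n}\overset P\longrightarrow\infty$.

Let $Z'$ be an independent copy of $Z$ and
$$\Delta_j=\log\bigl(1+\abs Z^2/j\bigr)-\log\bigl(1+\abs{Z'}^2/j\bigr).$$
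The variables $\det(A_j)=(1-1/j)^p(1+\abs{Z_j}^2/j)$ are independent. Thus, for real $\theta\ne0$,
$$\bigl\lvert E\,e^{i\theta T_n}\bigr\rvert^2=\prod_{j>n}E\cos\bigl(\theta\sqrt n\,\Delta_j\bigr)\le\exp\Bigl\{-E\sum_{j>n}\bigl[1-\cos\bigl(\theta\sqrt n\,\Delta_j\bigr)\bigr]\Bigr\},$$
where each factor lies in $[0,1]$, being the squared modulus of a characteristic function. Since $j\Delta_j\to\abs Z^2-\abs{Z'}^2$, the sum under the expectation converges pointwise, as $n\to\infty$, to
$$\frac{\theta^2}2\,\bigl(\abs Z^2-\abs{Z'}^2\bigr)^2.$$
This variable has infinite mean, because $E\abs Z^4=\infty$. By Fatou's lemma, $E\,e^{i\theta T_n}\to0$ for all $\theta\ne0$. Integrating in $\theta$ against the standard normal law gives $E\,e^{-T_n^2/2}\to0$, that is, $\abs{T_n}\overset P\longrightarrow\infty$.
\end{proof}

\end{document}
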